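# Inference for Group Interaction Experiments When Groups Form After Randomization by Sequential Selection or Optimal Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In many individually randomized trials, the groups in which participants interact are assembled after treatment is assigned, by a waiting list, a planner or the participants themselves. Reassigning one person can then change every group. This paper studies such trials in a fixed population of $n$ units, with Bernoulli assignment, bounded outcomes, and groups of at most $M$ units formed within each arm. The marginalized effect that is targeted under random group formation need not be estimable. For a simple waiting list it has no consistent estimator, and the coverage of cluster-robust intervals can tend to zero. The realized direct effect, which holds the other units' assignments at their actual values, can nevertheless be estimated with sub-Gaussian error of order $\sqrt{M/n}$, without knowledge of the formation rule. This holds for every sequential rule whose selections are unaffected by removing unselected people, and for every score-maximizing assignment to sessions without ties. The rate is optimal, and complete randomization costs at most a factor of order $\sqrt{\log n}$. The proof shows that these rules admit no cycles of displacement, and turns this property into concentration by counting fixed points.

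**Keywords:** *Causal Inference, Interference, Endogenous Group Formation, Design-Based Inference, Matching, Concentration Inequalities*

## 1 Introduction

Many trials randomize individuals and then deliver treatment in groups (Pals et al., 2008; Lohr et al., 2014). The groups themselves are often not drawn by lottery. A therapy group may start as soon as enough patients have accumulated. The consulting groups of Iacovone et al. (2022) were composed of non-competing firms from the same region. In such trials, whom a participant meets depends on who else was assigned to the same arm.

Fu, Samii and Wang (2026) give a design-based theory for two other cases: groups that exist before randomization, and groups formed uniformly at random. With fixed group sizes and sparse sampling, they show that cluster-robust inference is valid in both. Under random formation the target is a marginalized effect. They conclude that one should cluster on the inputs of the potential outcomes, which here means the group.

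Non-random formation after assignment raises a new difficulty. A newcomer takes someone's place, that person takes another's, and the chain can run through the whole arm. Each outcome depends on one small group, but that group depends on all the assignments.

General results on interference do not cover this. Sävje et al. (2021) require that a vanishing fraction of pairs of units be affected by a common assignment. Results for dense networks use smooth, anonymous interference (Li and Wager, 2022; Park and Wager, 2026). Munro (2025) treats markets that clear through finitely many cutoffs, and Gao (2024) models the formation of the network. Schwartz and Song (2021) obtain concentration in stable matchings by restricting preferences so that one participant cannot change too many matches. The present paper does not limit how far a displacement travels, and it assumes no smoothness, monotonicity or sampling model.

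The first result is negative. For a waiting list that forms mixed pairs, the marginalized effect has no consistent estimator, even if the rule is known. The difference in means can converge to an arcsine law while its cluster-robust standard error tends to zero.

The main result is that the experiment still measures a causal effect accurately. This is the average effect of switching one participant's assignment, with the resulting change of group, while the other assignments stay as drawn. Under Bernoulli assignment with bounded outcomes, its estimation error is sub-Gaussian at scale $\sqrt{M/n}$ for two large classes of formation rules:

- sequential rules that are unaffected by removing unselected people, including waiting lists, sorting, taking turns to choose partners, and stable self-selection under a common ranking of groups;
- score-maximizing assignments, without ties, to sessions of limited capacity.

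This is the rate of a trial with $n/M$ independent clusters. It cannot be improved, and no uniformly valid interval can adapt to an absence of interference.

The proof rests on a property shared by both classes: among people who do not meet, displacement cannot run in a circle. A fixed-point argument converts this property into an exponential inequality. The argument needs neither bounded differences nor a sparse dependency graph, so it may be useful for other forms of interference.

Section 2 describes the setting, and Section 3 defines the estimands and estimators. Section 4 states the results and sketches the argument. Section 5 concludes. Complete proofs are in the Appendix.

## 2 Inferential settings

### 2.1 Experimental designs

The population $\mathcal U=\{1,\dots,n\}$ is fixed, and all of it takes part. Unless stated otherwise, the assignments $Z_i$ are independent Bernoulli($p$) variables with $0<p<1$. Write $q=1-p$, $p_1=p$, $p_0=q$ and $p_*=\min(p,q)$. The *roster* of arm $z$ is $\mathcal T_z=\{i:Z_i=z\}$, and $N_z=|\mathcal T_z|$. For a set $T$, write $T+i=T\cup\{i\}$ and $T-i=T\setminus\{i\}$.

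A *formation rule* partitions each possible roster $T\subseteq\mathcal U$ into groups of at most $M$ units. It may also attach a label to each group. Each arm has its own rule, and one possible rule leaves everyone alone. The analyst knows $M$ but need not know the rules. If a rule uses a lottery that is independent of the assignment, all statements are conditional on that lottery.

**Design Case S: Sequential selection.** Groups form one at a time. Given the list $h$ of groups already formed and the nonempty set $R$ of remaining units, the next group is a nonempty set $C_h(R)\subseteq R$, and its label is $h$. Apart from the size limit, the only requirement is that removing unselected units does not change the selection:
$$
C_h(R)\subseteq R'\subseteq R\quad\Longrightarrow\quad C_h(R')=C_h(R). \tag{1}
$$
In matching theory, (1) is called irrelevance of rejected contracts (Aygün and Sönmez, 2013).

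**Design Case O: Optimal assignment.** There is a fixed finite set of sessions $c$, with capacities $k_c\le M$. Placing unit $i$ in session $c$ earns an arbitrary real score $v_{ic}$. An unplaced unit stays alone and earns zero. The rule maximizes the total score, and each group is labeled by its session. The maximizer is assumed unique for every roster, which a fixed generic perturbation of the scores ensures.

### 2.2 Potential outcomes

Fix an arm. For any roster $T$ and any unit $i$, whether or not it belongs to $T$, let $A_i(T)$ be the group of $i$ when the rule is applied to $T+i$. The *exposure* $X_i(T)$ is this group together with its label. A superscript $z$ indicates the arm when needed.

**Assumption 1 (Bounded outcomes).** The outcome of unit $i$ in arm $z$ under exposure $x$ is a fixed number $Y_i(z,x)\in[0,1]$.

This includes the potential outcomes $Y_i(z,\mathcal A)$ of Fu et al. (2026), after rescaling. Through the label, outcomes may also depend on the session in Case O, and on all earlier groups of the arm in Case S. Put $u_i^z(T)=Y_i(z,X_i^z(T))$. This quantity does not depend on whether $i\in T$. The observed outcome is $Y_i=u_i^{z}(\mathcal T_{z})$ with $z=Z_i$.

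For rosters $T\ne T'$, call $D=T\,\triangle\, T'$ *separated* if
$$
A_i(T)\cap D=A_i(T')\cap D=\{i\}\quad\text{for every } i\in D.
$$

**Assumption 2 (No displacement cycles).** Whenever $D=T\,\triangle\, T'$ is separated, $X_i(T)=X_i(T')$ for some $i\in D$.

In words, if several people who do not meet are reassigned, at least one of them is unaffected by the reassignment of the others. Theorem 2 shows that this always holds in Cases S and O.

### 2.3 Illustrations

Case S covers cutting a sorted roster into consecutive blocks of $M$, and hence uniformly random groups. It covers letting the first remaining unit choose its favorite set of partners. It also covers ranking all admissible groups, singletons included, and repeatedly forming the best available one. When members agree on this ranking, the result is the unique core-stable partition (Farrell and Scotchmer, 1988). Two further instances are used below.

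*The class rule.* The population is divided in advance into classes of size $M$. Classmates in the same arm form a group.

*The waiting list.* There are $n=2k$ units, men $m_1,\dots,m_k$ and women $w_1,\dots,w_k$, indexed by date of arrival. The $r$th man on the roster is paired with the $r$th woman, and those left over stay alone. Reassigning $m_1$ changes every pair.

## 3 Estimands and estimators

The counterpart of the design-weighted population average marginalized effect of Fu et al. (2026) is
$$
\tau_{\mathrm{PAME}}=\frac1n\sum_{i}\big(E[Y_i\mid Z_i=1]-E[Y_i\mid Z_i=0]\big).
$$
The *realized direct effect* is
$$
\tau_{\mathrm R}=\mu_1-\mu_0,\qquad \mu_z=\frac1n\sum_{i}u_i^z(\mathcal T_z).
$$
It is the assignment-conditional average treatment effect of Sävje et al. (2021), evaluated at the assignment actually drawn. For each participant, it compares the actual outcome with the outcome in the group that the participant would have joined in the other arm.

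Both estimands equal the average treatment effect when there is no interference, and $E\tau_{\mathrm R}=\tau_{\mathrm{PAME}}$ in general. Because $\tau_{\mathrm R}$ is random, coverage refers to the joint distribution of the interval and its target, as for attributable effects (Rosenbaum, 2007).

The estimator is the centered Horvitz–Thompson contrast
$$
\hat\tau=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_z=\frac12+\frac1{np_z}\sum_{i\in\mathcal T_z}\Big(Y_i-\frac12\Big).
$$
If $\bar Y_z$ is the arm mean, then $\hat\mu_z-\bar Y_z=\{N_z/(np_z)-1\}(\bar Y_z-\tfrac12)$. So $\hat\tau$ differs from the difference in means by an observed term of order $n^{-1/2}$. The two coincide when $N_1=np$.

## 4 Theory

Theorem 1 concerns the marginalized effect. Theorems 2 and 3 together form the main result.

**Theorem 1 (The marginalized effect need not be estimable).** *Fix $p$ and let $n\to\infty$. Treated units are grouped by the waiting list. Control units stay alone and have outcome zero.*

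*(a) There are binary potential outcomes, depending only on group membership, for which $\tau_{\mathrm{PAME}}\to1/2$ while $\bar Y_1-\bar Y_0$ converges in distribution to the arcsine law on $[0,1]$. The probability that the cluster-robust interval covers $\tau_{\mathrm{PAME}}$ tends to zero.*

*(b) No estimator is consistent for $\tau_{\mathrm{PAME}}$ along all sequences of binary potential outcomes that depend only on group membership, even if the rule is known.*

**Theorem 2 (Absence of displacement cycles).** *Every rule in Design Case S or O satisfies Assumption 2.*

**Theorem 3 (Concentration around the realized effect).** *Suppose Assumptions 1 and 2 hold in both arms, and let $\bar M_z=n^{-1}\sum_iE|A_i^z(\mathcal T_z)|\le M$.*

*(a) The error $\hat\tau-\tau_{\mathrm R}$ has mean zero, and*
$$
\sqrt{E(\hat\tau-\tau_{\mathrm R})^2}\le\sum_{z=0,1}\sqrt{\frac{1-p_z}{np_z}\Big\{\frac14+(1-p_z)(\bar M_z-1)\Big\}}. \tag{2}
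$$
*For every $p$ and every $M$ dividing $n$, some potential outcomes attain equality under the class rule.*

*(b) For every $t>0$,*
$$
P\big(|\hat\tau-\tau_{\mathrm R}|\ge t\big)\le2\exp\Big(-\frac{n p_*^2t^2}{4M}\Big).
$$

The equality case in (2) has no displacement at all, so long chains add nothing to the worst-case bound. Theorem 3 also explains Theorem 1(a). The estimator is accurate in that example, and it is the realized effect itself that follows the arcsine law.

**Corollary 1 (Finite-sample intervals).** *Under the conditions of Theorem 3, the interval*
$$
\hat\tau\pm\frac{2}{p_*}\sqrt{\frac{M\log(2/\alpha)}{n}}
$$
*covers $\tau_{\mathrm R}$ with probability at least $1-\alpha$. Under complete randomization of exactly $np$ units to treatment, the same holds for the difference in means, with $2(n+1)/\alpha$ in place of $2/\alpha$.*

The constant in this interval is conservative. Under Bernoulli assignment and at conventional levels, Chebyshev's inequality with (2) can give a shorter one. The exponential bound is what allows complete randomization, small $\alpha$ and simultaneous statements about many outcomes.

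Some restriction on the rule is necessary. Suppose that odd treatment rosters are grouped by the waiting list, while even rosters are paired within gender. Let the outcome be $\theta\in\{0,1\}$ in a treated mixed pair and zero otherwise. When $N_1$ is even, every observed outcome is zero, yet $\tau_{\mathrm R}=q\theta+o_p(1)$. No estimator is consistent for $\tau_{\mathrm R}$ under this rule.

### 4.1 Sketch of the argument

Fix an arm with assignment probability $p$, and put $\xi_i=Z_i/p-1$. The error in that arm is $\delta/n$, where
$$
\delta=\sum_i\xi_i\big(u_i(\mathcal T)-\tfrac12\big).
$$

*Step 1: displacement has a direction.* In Case S, a unit has no influence before it is selected. In Case O, one compares the shadow prices of the sessions under two rosters. If they differ, a unit with unchanged exposure is found in a session where the price gap is largest.

*Step 2: only mutual influence creates covariance.* The covariance of terms $i$ and $j$ of $\delta$ involves the effect of $i$ on $j$ multiplied by the effect of $j$ on $i$. This is the discrete Skorokhod isometry (see Privault, 2008). Under Assumption 2 the product vanishes unless the two units would be groupmates. Last and Molchanov (2025) use a similar cancellation for hulls of Poisson processes.

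*Step 3: exponential moments count fixed points.* Imagine that each unit joins the arm with a probability that increases slightly with the outcome it would receive there. An exponential moment of $\delta$ is then, up to second-order terms, the expected number of rosters that reproduce themselves. For $M=1$, Assumption 2 allows at most one such roster. This case parallels the criterion for unique sink orientations (Szabó and Welzl, 2001) and the fixed-point description of logically consistent processes (Baumeler and Wolf, 2016).

*Step 4: groups cost a factor $M$.* With a tilt of size $\lambda$, only a fraction of order $\lambda$ of the units respond to their outcomes. At most one self-reproducing roster keeps all of them apart. By Harris's inequality, keeping them apart has conditional probability at least $\exp\{-O(\lambda^2Mn)\}$. This gives the variance proxy of order $Mn$.

### 4.2 Generalizations

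When groups have a fixed composition, such as one man and one woman, the margin of error can be based on the observed variance.

**Proposition 1 (Groups with distinct roles).** *Suppose Assumption 1 holds. Let the units be divided in advance into $K$ roles, such that the treatment rule never groups two units of the same role. Suppose this rule satisfies Assumption 2 whenever $D$ lies within one role. Fix $y_0\in[0,1]$ and $0<\lambda<\log(1/q)$ in advance. With probability at least $1-\alpha$,*
$$
\mu_1\ge y_0+\frac1{n\lambda}\Big[\sum_{i\in\mathcal T_1}\log\frac{e^{\lambda(Y_i-y_0)}-q}{p}-K\log\frac1\alpha\Big].
$$

Upper limits follow by using $1-Y_i$, and the control arm is symmetric. To interpret the bound, let $\hat V=q(np)^{-2}\sum_{i\in\mathcal T_1}(Y_i-y_0)^2$ be the unclustered variance estimate. For fixed $p$, the limit lies below the Horvitz–Thompson estimate centered at $y_0$ by
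$$
n\lambda\hat V/2+K\log(1/\alpha)/(n\lambda)+O(\lambda^2).
$$
If $\lambda$ was well chosen, this is about $\sqrt{2K\hat V\log(1/\alpha)}$.

Proposition 1 also covers surplus-maximizing matching, without ties, between two sides that both consist of participants. When $D$ lies in one side, the other side acts as a fixed set of sessions, so Theorem 2 applies.

A second generalization lets participants sign up for sessions with capacities at most $M$. Each unit strictly ranks the sessions and the option of staying alone. Each session has a strict priority order over units. A matching is *stable* if no unit prefers to be alone, or prefers a session that has a vacancy or a member of lower priority. Call a unit *ambiguous* in a roster if its exposure is not the same in all stable matchings of that roster.

**Proposition 2 (Stable matching).** *Suppose Assumption 1 holds and that each arm's rule selects a stable matching, in any way. Let $\kappa_z=n^{-1}\sum_iP(i\text{ is ambiguous in }\mathcal T_z+i)$. Then (2) holds with $2\kappa_z/p_*$ added under each square root on the right.*

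For fixed $p$ and arbitrary preferences, $\hat\tau-\tau_{\mathrm R}$ therefore tends to zero in mean square when $M=o(n)$ and $\kappa_0,\kappa_1\to0$.

### 4.3 The limits of a diagnostic for interference

Under random formation, Fu et al. (2026) propose using the intraclass correlation to judge whether the groups can be ignored. For the realized effect, no statistic can play this part.

**Theorem 4 (Optimality).** *Let $M$ divide $n$. Treated units are grouped by the class rule, and control outcomes are zero. Suppose an interval $I$ covers $\tau_{\mathrm R}$ with probability at least $1-\alpha$ for all binary treated outcomes that depend only on group membership. Then there is a population without interference in which*
$$
P\Big(\operatorname{length}(I)\ge\frac{N_0}{2n}\sqrt{\frac Mn}\Big)\ge1-11\alpha .
$$

At the 95% level and for fixed $p$, the order $\sqrt{M/n}$ in Corollary 1 is thus unavoidable. This is so even though intervals of order $n^{-1/2}$ would suffice if interference were known to be absent.

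## 5 Conclusion

When groups form after randomization, clustering on the group no longer guarantees valid inference for the marginalized effect, and that effect may not be estimable at all. Under sequential selection or optimal assignment, with bounded outcomes, the realized direct effect remains estimable at the rate of a cluster trial. The analyst needs to know only the range of the outcomes and a bound on group size.

The realized effect describes the trial that was run, and it is not the effect of treating everyone. Several questions remain open. The logarithm under complete randomization has not been shown to be necessary. For stable matchings, only a second-moment bound is proved. Groups that mix the two arms are not covered, and neither are partitions that maximize an arbitrary sum of group scores.

## Appendix

In A.2, A.3 and A.5, one arm is fixed unless stated otherwise. Its roster is $\mathcal T$, its assignment probability is $p$, and $\xi_i$ and $\delta$ are as in Section 4.1.

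### A.1 Proof of Theorem 2

Let $T\ne T'$, with $D=T\,\triangle\, T'$ separated.

#### A.1.1 Sequential selection

Put $S=T\setminus T'$, $S'=T'\setminus T$ and $C_h(\emptyset)=\emptyset$. Let $s$ be the first step at which the runs on $T$ and $T'$ make different selections. At each step $t\le s$, the two runs share a history and hence a selection function $C_t$. Their remaining sets are $R_t\cup S$ and $R_t\cup S'$ for some $R_t\subseteq T\cap T'$. For $t<s$ they select a common group $B_t\subseteq R_t$.

*Claim: for $i\in S$, the run on $T'+i$ also begins with $B_1,\dots,B_{s-1}$.*

Suppose it agrees before step $t<s$, and let $F=C_t(R_t\cup S'+i)$. If $i\in F$, then $F=A_i(T')$. Separation gives $F\subseteq R_t+i$, and (1) gives $F=C_t(R_t+i)$. But (1) applied to $R_t\cup S$ gives $C_t(R_t+i)=B_t$, which omits $i$. Hence $i\notin F$, and (1) gives $F=B_t$. This proves the claim. The same holds with $T$ and $T'$ interchanged.

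At step $s$, drop the subscripts and put
$$
B=C(R\cup S),\qquad B'=C(R\cup S'),\qquad Q=R\cup B\cup B'.
$$
Since $B\ne B'$, we may assume by symmetry that $C(Q)\ne B'$. If $B\subseteq R$, then $B'\subseteq Q\subseteq R\cup S'$, and (1) would give $C(Q)=B'$. So $B$ contains some $i\in S$. Then $B=A_i(T)$, and separation gives $B\subseteq R+i$. In particular,
$$
B'\subseteq Q\subseteq R\cup S'+i .
$$
Let $F=C(R\cup S'+i)$. If $i\notin F$, then (1) gives first $F=B'$ and then $C(Q)=B'$, a contradiction. So $i\in F$, and $F=A_i(T')$ by the claim. Separation gives $F\subseteq R+i$, and therefore $F=C(R+i)=B$. The labels agree by the claim, so $X_i(T)=X_i(T')$. ∎

#### A.1.2 Optimal assignment

The argument uses competitive prices for the assignment problem (Shapley and Shubik, 1971). The facts needed are derived here.

*Reduction.* Treat staying alone as option $0$, with score zero and unlimited capacity. For each session $c$, add to every roster $k_c$ dummy units, with small positive scores for $c$ and negative scores for other sessions. Then perturb all session scores so that they are linearly independent over the rationals. There are finitely many rosters, each with a unique optimum. So if the positive dummy scores and the perturbations are small enough, the placement of the real units does not change. The optimal assignment $\sigma_T$ is still unique, and it now fills every session.

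*Prices.* A *move* takes a unit $l$ from its option $c=\sigma_T(l)$ to another option $d$, with loss $v_{lc}-v_{ld}$. Every cycle of moves through distinct options has positive loss, because carrying it out gives another feasible assignment. Let $r_c(T)$ be the least loss of a path of moves from $c$ to $0$, with $r_0(T)=0$. Every move satisfies the shortest-path inequality $r_c\le v_{lc}-v_{ld}+r_d$. Thus each unit $l$ of $T$ occupies a *best option* at these prices, meaning one that maximizes $v_{lc}-r_c(T)$. Two facts follow.

**(F1)** *For each session $c$, exactly $k_c-1$ units of $T$ have $c$ as their unique best option at $r(T)$.*

All such units occupy $c$. An occupant of $c$ has a second best option exactly when it is the first mover of a shortest path from $c$ to $0$. By linear independence, paths with different first movers have different losses. So there is exactly one such occupant.

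**(F2)** *If $j\notin T$, then under $\sigma_{T+j}$ every unit occupies a best option at $r(T)$, and the best option of $j$ is unique.*

Place $j$ in a best option and carry out a shortest path from that option to $0$. All sessions remain full, and all units occupy best options. Subtracting prices changes the total score of every assignment that fills the sessions by the same constant. So this assignment is optimal among them, and it equals $\sigma_{T+j}$. A second best option for $j$ would give a second optimum.

Now write $r=r(T)$ and $r'=r(T')$.

*Case 1: $r=r'$.* Take $j\in D$, say $j\in T'\setminus T$. By (F2) it has a unique best option $c$, which it occupies under both $\sigma_{T'}$ and $\sigma_{T+j}$. Suppose $c$ is a session. By (F1), $T$ and $T'$ contain equally many units whose unique best option is $c$. So some $i\in T\setminus T'$ is such a unit. By (F2), $i$ and $j$ both occupy $c$ under $\sigma_{T+j}$, which contradicts separation. Hence $c=0$, and $X_j(T)=X_j(T')$.

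*Case 2: $r\ne r'$.* By symmetry, assume that $\Delta=r'-r$ has a positive maximum. Let $\mathcal H$ be the set of sessions attaining it. There is a session $c\in\mathcal H$ none of whose occupants under $\sigma_{T'}$ has another best option in $\mathcal H$ at prices $r'$. Otherwise, following such alternatives would produce a cycle of moves with zero loss.

Let $B$ be the set of occupants of $c$ under $\sigma_{T'}$. For $l\in B$ and any option $d\ne c$,
$$
(v_{lc}-r_c)-(v_{ld}-r_d)=\big[(v_{lc}-r'_c)-(v_{ld}-r'_d)\big]+\big[\Delta_c-\Delta_d\big].
$$
Both brackets are nonnegative. The first is positive if $d\in\mathcal H$, and the second is positive if $d\notin\mathcal H$. So all $k_c$ members of $B$ have $c$ as their unique best option at $r$.

By (F1), some $j\in B$ is not in $T$, so $j\in D$. Separation gives $B\subseteq T+j$. By (F2), $B$ fills $c$ under $\sigma_{T+j}$. Hence $X_j(T)=X_j(T')$. ∎

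### A.2 A fixed-point inequality

**Lemma 1.** *For each $i$, let $\pi_i:[0,1]\to[\pi_i^-,\pi_i^+]\subset(0,1)$, and put*
$$
\eta_i=\frac{\pi_i^+-\pi_i^-}{\min(\pi_i^+,\,1-\pi_i^-)} .
$$
*Suppose Assumption 2 holds whenever $D\subseteq\{i:\eta_i>0\}$. Then*
$$
\sum_{T\subseteq\mathcal U}\ \prod_{i\in T}\pi_i(u_i(T))\prod_{i\notin T}\{1-\pi_i(u_i(T))\}\ \prod_{i\in\mathcal U}\ \prod_{j\in A_i(T)-i}(1-\eta_i\eta_j)\le1 .
$$

*Proof.* Draw independent uniform variables $\omega_i$ on $(0,1)$, and use the following terms.

- Unit $i$ is *undecided* if $\pi_i^-<\omega_i\le\pi_i^+$.
- Roster $T$ is a *fixed point* if $T=\{i:\omega_i\le\pi_i(u_i(T))\}$.
- Roster $T$ is *clean* if no undecided unit $i$ has another undecided unit in $A_i(T)$.

Suppose $T\ne T'$ are both clean fixed points. For each $i\in D=T\,\triangle\, T'$, the variable $\omega_i$ exceeds exactly one of $\pi_i(u_i(T))$ and $\pi_i(u_i(T'))$. So $i$ is undecided and $u_i(T)\ne u_i(T')$. Cleanliness then makes $D$ separated, and Assumption 2 gives a contradiction. There is therefore at most one clean fixed point, and
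$$
\sum_TP(T\text{ is a fixed point})\,P(T\text{ is clean}\mid T\text{ is a fixed point})\le1 .
$$

For a given $T$, the first probability equals the first two products in the lemma. Conditionally on $T$ being a fixed point, the $\omega_i$ remain independent. Unit $i$ is then undecided with probability
$$
1-\frac{\pi_i^-}{\pi_i(u_i(T))}\quad\text{if } i\in T,\qquad 1-\frac{1-\pi_i^+}{1-\pi_i(u_i(T))}\quad\text{if } i\notin T.
$$
Both are at most $\eta_i$.

Harris's (1960) inequality states that, for decreasing events of independent binary variables, the probability of the intersection is at least the product of the probabilities. Apply it to the events "$i$ and $j$ are not both undecided", for $j\in A_i(T)-i$. This bounds the conditional probability of cleanliness below by the double product. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

**Part (a).** Put $x_i=u_i(\mathcal T)-\frac12$. It is independent of $\xi_i$, which has mean zero and variance $q/p$. So $E\delta=0$ and $E\xi_i^2x_i^2\le q/(4p)$.

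For $i\ne j$, condition on $T=\mathcal T\setminus\{i,j\}$. Then $\xi_jx_i$ depends only on $Z_j$, and $\xi_ix_j$ depends only on $Z_i$. Hence
$$
E[\xi_ix_i\xi_jx_j\mid T]=q^2\{u_i(T+j)-u_i(T)\}\{u_j(T+i)-u_j(T)\}. \tag{3}
$$
If $i$ and $j$ are in different groups in $T'=T+i+j$, then $D=\{i,j\}$ is separated. By Assumption 2, one factor in (3) vanishes. In all cases (3) is at most $q^2$. Moreover,
$$
P\{j\in A_i(T+j)\}=P\{j\in A_i(\mathcal T)\}/p .
$$
Summing over pairs gives
$$
E\delta^2\le\frac{nq}{4p}+\frac{nq^2}{p}(\bar M-1).
$$
Since $n(\hat\tau-\tau_{\mathrm R})=\delta_1-\delta_0$, where $\delta_z$ denotes $\delta$ for arm $z$, the triangle inequality in $L^2$ gives (2).

For equality, use the class rule in both arms, with
$$
Y_i(1,A)=(|A|-1)\bmod 2,\qquad Y_i(0,A)=(M-|A|)\bmod 2.
$$
In both arms, $u_i$ is the parity of the number of treated classmates of $i$. Then $x_i^2=1/4$, and (3) equals $q^2$ for classmates and zero otherwise. So the bound for each arm is attained. Also $\delta_0=-(p_1/p_0)\delta_1$, so the triangle inequality is an equality.

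**Part (b).** Let $b=\max(1,q/p)$. The main step is to show that
$$
Ee^{\lambda\delta}\le\exp(\lambda^2b^2Mn)\quad\text{for all real }\lambda. \tag{4}
$$
Replacing $u_i$ by $1-u_i$ changes the sign of $\delta$, so take $\lambda>0$ and put $s=\lambda b$. If $s>1$, then (4) follows from $|\delta|\le nb/2$.

Let $s\le1$, and apply Lemma 1 with $\pi_i(u)=p+\lambda q(u-\frac12)$. Then $\eta_i=\eta=s/(1+s/2)$, and
$$
-\log(1-\eta^2)\le\frac{\eta^2}{1-\eta^2}=\frac{s^2}{1+s-3s^2/4}\le s^2 .
$$
The double product in Lemma 1 has at most $n(M-1)$ factors. The first two products equal $P(\mathcal T=T)$ times the value of $\prod_i(1+\lambda\xi_ix_i)$ at $T$. Therefore
$$
E\prod_i(1+\lambda\xi_ix_i)\le\exp\{s^2n(M-1)\}.
$$
Now $|\lambda\xi_ix_i|\le s/2\le1/2$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So the product is at least $\exp(\lambda\delta-ns^2/4)$, which proves (4).

The values of $b$ in the two arms satisfy $b_1+b_0=1/p_*$. Hölder's inequality with exponents $1/(b_zp_*)$ gives
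$$
Ee^{\lambda(\delta_1-\delta_0)}\le\exp(\lambda^2Mn/p_*^2).
$$
Markov's inequality with $\lambda=\pm tp_*^2/(2M)$ completes the proof. ∎

**Corollary 1.** The first statement is part (b). Complete randomization is Bernoulli assignment conditioned on $N_1=np$. This value is the mode of $N_1$, so it has probability at least $1/(n+1)$. Conditioning thus multiplies the tail bound by at most $n+1$. ∎

### A.4 Proofs of Theorems 1 and 4

**Theorem 1.** Fix $L\ge0$ and put $d=\lfloor L\sqrt k\rfloor$. Give both members of a treated pair $\{m_s,w_t\}$ the outcome $\mathbf 1\{t>s+d\}$, and let all other outcomes be zero. Define
$$
S_s=\sum_{l\le s}(Z_{m_l}-Z_{w_l}),\qquad U_s=\sum_{s<t\le s+d}Z_{w_t}\quad(s\le k-d).
$$
A paired man $m_s$ with $s\le k-d$ has outcome one exactly when his rank among treated men exceeds the number of treated women up to date $s+d$. This is the event $S_s>U_s$. The number of unpaired treated units is $|S_k|=O_p(\sqrt k)$. Hence
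$$
\frac1{np}\sum_{i\in\mathcal T_1}Y_i=\frac1{kp}\sum_{s\le k-d}Z_{m_s}\mathbf 1\{S_s>U_s\}+o_p(1).
$$

Hoeffding's inequality and a union bound give $\max_s|U_s-pL\sqrt k|=o_p(\sqrt k)$. By Donsker's theorem, $S_{\lfloor k\cdot\rfloor}/\sqrt k$ converges to $\sqrt{2pq}\,W$, where $W$ is a standard Brownian motion. Since $W$ spends zero time at any given level, the indicator may be replaced by $\mathbf 1\{S_{s-1}>pL\sqrt k\}$ at a cost of $o_p(1)$. Replacing $Z_{m_s}$ by $p$ then changes the sum by a martingale of variance at most $k$. Therefore
$$
\frac1{np}\sum_{i\in\mathcal T_1}Y_i\rightsquigarrow\Gamma_L=\int_0^1\mathbf 1\{\sqrt{2pq}\,W_t>pL\}\,dt .
$$
The left side is bounded and has expectation $\tau_{\mathrm{PAME}}$. So $\tau_{\mathrm{PAME}}\to E\Gamma_L>0$. Since $N_1/(np)\to1$, also $\bar Y_1-\bar Y_0\rightsquigarrow\Gamma_L$.

For (a), take $L=0$. By Lévy's arcsine law, $\Gamma_0$ has the arcsine distribution, which has mean $1/2$ and no atoms. With groups of at most two and zero control outcomes, the cluster-robust variance estimate of Fu et al. (2026) is at most $2/(N_1-2)$. The width of the interval thus tends to zero, and so does its coverage.

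For (b), some observed outcome is nonzero only if $\max_s(S_s-U_s)>0$. The limit superior of this probability is at most $P(\sqrt{2pq}\max_{t\le1}W_t\ge pL)$, which is below $1/2$ for large $L$. With probability at least $1/2$ for large $n$, the data therefore coincide with those from the population whose outcomes are all zero. The two values of $\tau_{\mathrm{PAME}}$ differ in the limit by $E\Gamma_L>0$, so no estimator is consistent for both. ∎

**Theorem 4.** For each class $g$ and each subset $B$ of it, draw an independent fair coin $H_g(B)\in\{0,1\}$. For $i$ in class $g$, set $Y_i(1,A)=H_g(A-i)$. Let $T_g$ be the treated part of class $g$, and let $N_{0g}$ be its number of controls.

The observed treated outcomes are the coins $H_g(T_g-i)$ for $i\in T_g$, which are all distinct. The data therefore have the same distribution as under a second prior, without interference, in which the $Y_i(1)$ are independent fair coins.

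Under the first prior, every control unit in class $g$ has $u_i^1(\mathcal T_1)=H_g(T_g)$, and this coin is unobserved. Given the data, $n\tau_{\mathrm R}$ is thus a known constant plus
$$
V=\sum_gN_{0g}\{H_g(T_g)-\tfrac12\}.
$$
The variable $V$ is symmetric, with variance $\sigma^2=\frac14\sum_gN_{0g}^2\ge N_0^2M/(4n)$ and fourth moment at most $3\sigma^4$. When $\sigma>0$, the Paley–Zygmund inequality gives $P(|V|>\sigma/2)\ge3/16$. Each tail then has probability at least $3/32$, and an interval shorter than $\sigma/n$ misses one tail entirely.

Averaging the coverage guarantee over the first prior gives
$$
P\Big(\operatorname{length}(I)<\frac{N_0}{2n}\sqrt{\frac Mn}\Big)\le\frac{32\alpha}3\le11\alpha .
$$
This probability is the same under the second prior. The bound therefore holds for some population in the support of that prior. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Fix a role $r$. In Lemma 1, take $\pi_i(u)=1-qe^{-\lambda(u-y_0)}$ for units of this role, and $\pi_i^-=\pi_i^+=p$ for all others. Groupmates have different roles, so every product $\eta_i\eta_j$ in the lemma is zero. Hence $E\Lambda_r\le1$, where
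$$
\Lambda_r=\prod_{i\text{ of role }r}e^{-\lambda(u_i-y_0)}\Big(\frac{e^{\lambda(u_i-y_0)}-q}{p}\Big)^{Z_i},\qquad u_i=u_i(\mathcal T).
$$
Hölder's inequality gives $E(\prod_r\Lambda_r)^{1/K}\le1$. By Markov's inequality, with probability at least $1-\alpha$,
$$
-n\lambda(\mu_1-y_0)+\sum_{i\in\mathcal T}\log\frac{e^{\lambda(Y_i-y_0)}-q}{p}\le K\log\frac1\alpha .
$$
Rearranging gives the claim. ∎

**Proposition 2.** The argument uses stable improvement cycles (Erdil and Ergin, 2008) and vacancy chains (Blum et al., 1997). Fix a roster $W$ containing $i$ and $j$. By Gale and Shapley (1962), it has a stable matching $\nu$ that every unit likes at least as much as any other stable matching.

For each session $c$ that some unit prefers to its own option, let $\beta(c)$ be the highest-priority such unit. Draw an arrow from $c$ to the option $\nu(\beta(c))$. Suppose the arrows contain a cycle, and move $\beta(c)$ to $c$ for each $c$ on it. No unit becomes worse off. Any unit that still prefers $c$ ranks below $\beta(c)$ and below the previous members of $c$. The new matching is therefore stable, which contradicts the choice of $\nu$. So there is no cycle.

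Now delete $j$, and make the same moves along the path of arrows that starts at $\nu(j)$. Unit $j$ is not a mover, since that would close a cycle. The only possible new vacancy is at a session that no unit prefers to its own option. By the reasoning above, the result is a stable matching of $W-j$.

Only sessions on the path change, and nothing changes if $j$ was alone. Two distinct sessions cannot each lie on the other's path. So if $i$ and $j$ are not groupmates under $\nu$, one of them keeps its exposure when the other is deleted in this way.

Take $W=T+i+j$ in (3). It follows that (3) vanishes unless one of the following holds:

- $i$ and $j$ are groupmates in $W$;
- $i$ is ambiguous in $W$ or in $W-j$;
- $j$ is ambiguous in $W$ or in $W-i$.

Given $T$, the roster $\mathcal T+i$ equals each of $W$ and $W-j$ with probability at least $p_*$. So the second event has probability at most $P(i\text{ is ambiguous in }\mathcal T+i)/p_*$, and the third is symmetric. Summing over ordered pairs adds at most $2n^2\kappa_z/p_*$ to the bound on $E\delta^2$ in A.3. ∎
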